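# Connectivity of $\mathcal H_\infty$-Constrained Output Feedback Controllers Below Full Order: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of proper stabilizing controllers of order $q$ that meet a strict $\mathcal H_\infty$ bound for a continuous-time linear plant of order $n$. Hu and Zheng proved that this set has at most two path-connected components when $q=n$. We prove the same bound for every $q\ge\nu$, where $\nu=n-\max\{1,d_u,d_y\}$ and $d_u,d_y$ count the penalty-free inputs and noise-free measurements. In particular, the bound always holds at order $n-1$, although the synthesis conditions then contain a rank constraint. The threshold is sharp for $\nu\ge2$: at order $\nu-1$ there can be more than $4\nu/3$ components. We also go beyond counting components. Let $r$ be the least feasible order. If $r\ge\nu$, every nonempty feasible set is homotopy equivalent to a Stiefel manifold. If $r<\nu$, the set of order $q\ge\nu$ is $(q-\nu)$-connected. The main step uses minimal solutions of Riccati equations to contract the nonconvex boundary of the coupling condition.

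## I. Introduction

Direct policy search improves a controller by small changes of its parameters. Where such a search can go is limited by the connectivity of the feasible set. State feedback is benign in this respect, also under an $\mathcal H_\infty$ constraint [1], [2]. Structured static output feedback, in contrast, can have exponentially many components [3].

For dynamic output feedback, Zheng, Tang and Li [4] showed that the full-order stabilizing controllers form at most two components. Hu and Zheng [5, Theorem 1] proved the same bound under an $\mathcal H_\infty$ constraint. Both papers also show that a reduced-order feasible controller makes the full-order set connected, with a converse for single-input or single-output plants. Their proofs rest on the convexifying change of variables of [6], which needs a controller of full order.

Later work has addressed global optimality of nondegenerate stationary points [7], [8], quantitative versions of it [9], the geometry of similarity orbits [10], local minima of the LQG cost [11], and homotopy obstructions to convexification [12]. Below full order, the synthesis conditions contain a rank constraint [13], [14], and the two-component bound can fail. For instance, [11, Example 3.2] gives a second-order plant whose strictly proper first-order stabilizing controllers form four components. To our knowledge, no two-component bound is known for general plants at a reduced order.

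This paper finds the order from which the bound holds for proper controllers. It is at most $n-1$ for every plant, and it is smaller when several measurements are noise-free or several inputs are penalty-free. From this threshold on, we count the components exactly and describe the higher homotopy groups. For example, the full-order set of [5] is always homotopy equivalent to $\mathrm O(n)$, homotopy equivalent to $\mathrm{SO}(n)$, or simply connected.

We use the elimination of the controller from [13], [14] and the classical theory of extremal Riccati solutions [15]. The treatment of noise-free measurements follows the idea behind reduced-order controllers for singular problems [16]. The new step is to use the order structure of Riccati inequalities to contract the set on which the rank constraint holds.

Section II states the problem. Section III gives the main results and their proofs. Section IV discusses sublevel sets, Section V contains examples, and Section VI concludes. The appendix proves sharpness and a Riccati test.

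*Notations:* $\mathbb S^k$ is the space of real symmetric $k\times k$ matrices, ordered by $\prec$ and $\preceq$. "Component" means path-connected component, and $\simeq$ denotes homotopy equivalence. A nonempty space is *$k$-connected* if every map into it from a sphere $S^j$, $0\le j\le k$, is homotopic to a constant. Thus $0$-connected means path-connected, and $1$-connected means simply connected. The Stiefel manifold $V_{k,q}$ consists of the real $k\times q$ matrices with orthonormal rows. It is a deformation retract of the set $\widetilde V_{k,q}$ of matrices of full row rank. It is a point if $k=0$, equals $\mathrm O(k)$ if $q=k$, and is $(q-k-1)$-connected if $q>k$. We use standard facts on homotopy groups from [17] and on transversality from [18].

## II. Preliminaries and Problem Statement

### A. Fixed-order output feedback with $\mathcal H_\infty$ constraints

The plant has state $x\in\mathbb R^n$, $n\ge1$, and equations

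$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w. \tag{1}
$$

**Assumption 1.** $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.

A proper controller of order $q\ge0$ is $\dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y$, $u=C_{\mathsf K}\xi+D_{\mathsf K}y$, with $\xi\in\mathbb R^q$. We identify it with the matrix

$$
\mathsf K=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\ B_{\mathsf K}&A_{\mathsf K}\end{bmatrix}.
$$

The closed-loop transfer function $\mathbf T_{zw}$ has the realization

$$
\left[\begin{array}{c|c}A_{\rm cl}&B_{\rm cl}\\ \hline C_{\rm cl}&D_{\rm cl}\end{array}\right]
=\left[\begin{array}{cc|c}A+B_2D_{\mathsf K}C_2&B_2C_{\mathsf K}&B_1+B_2D_{\mathsf K}D_{21}\\ B_{\mathsf K}C_2&A_{\mathsf K}&B_{\mathsf K}D_{21}\\ \hline C_1+D_{12}D_{\mathsf K}C_2&D_{12}C_{\mathsf K}&D_{11}+D_{12}D_{\mathsf K}D_{21}\end{array}\right].
$$

The feasible set is

$$
\mathcal K_{\gamma,q}=\{\mathsf K\text{ of order }q\mid A_{\rm cl}\text{ is Hurwitz},\ \|\mathbf T_{zw}\|_\infty<\gamma\}.
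$$

It is invariant under the similarity transformation $\mathscr T_T$ induced by $\xi\mapsto T\xi$, for any invertible $T$.

### B. Problem statement

Let $\gamma^\star$ be the infimum of $\|\mathbf T_{zw}\|_\infty$ over stabilizing controllers of all orders. Throughout, Assumption 1 holds and $\gamma>\gamma^\star$. Define the least feasible order

$$
r=\min\{q\mid\mathcal K_{\gamma,q}\neq\emptyset\}.
$$

Since decoupled stable states can be appended to a controller, $\mathcal K_{\gamma,q}$ is nonempty exactly when $q\ge r$. Define also

$$
d_y=\operatorname{rank}\begin{bmatrix}C_2&D_{21}\end{bmatrix}-\operatorname{rank}D_{21},\qquad
d_u=\operatorname{rank}\begin{bmatrix}B_2\\ D_{12}\end{bmatrix}-\operatorname{rank}D_{12},
$$

and the threshold

$$
\nu=n-\max\{1,d_u,d_y\}.
$$

Here $d_y$ is the number of independent state combinations measured without noise, and $d_u$ is its dual. Both vanish when $D_{12}$ has full column rank and $D_{21}$ has full row rank. We make no such rank assumption.

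The set studied in [5] is $\mathcal K_{\gamma,n}$. We ask for which $q$ the two-component bound remains true, and what shape the components have.

## III. Path-connectivity of $\mathcal K_{\gamma,q}$

### A. Main results

**Theorem 1.** *Let $\gamma>\gamma^\star$ and $q\ge\nu$; in particular, any $q\ge n-1$ is allowed. Then $\mathcal K_{\gamma,q}$ has at most two components. More precisely:*

1. *It is empty if $q<r$.*
2. *It has exactly two components if $q=r\ge1$. They are exchanged by $\mathscr T_T$ whenever $\det T<0$.*
3. *It is path-connected in all other cases.*

The count follows from a finer statement.

**Theorem 2.** *Let $\gamma>\gamma^\star$.*

1. *If $r\ge\nu$, then $\mathcal K_{\gamma,q}\simeq V_{r,q}$ for every $q\ge r$.*
2. *If $r<\nu$, then $\mathcal K_{\gamma,q}$ is $(q-\nu)$-connected for every $q\ge\nu$.*

One order below the threshold, no constant bounds the number of components.

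**Theorem 3.** *For all integers $2\le\nu<n$ there is a plant of order $n$, satisfying Assumption 1 and with threshold $\nu$, such that $\mathcal K_{\gamma,\nu-1}$ has at least $2\lfloor2\nu/3\rfloor+2$ components for all sufficiently large $\gamma$. If $\nu=n-1$, the plant can be chosen with scalar $u$ and $y$ and with $d_u=d_y=0$.*

Theorem 3 is proved in the appendix. We first explain the idea behind Theorems 1 and 2. After the controller is eliminated, two matrices $X$ and $Y$ remain. They range over convex sets and are coupled by

$$
W(X,Y):=\begin{bmatrix}X&I\\ I&Y\end{bmatrix}\succeq0,\qquad \operatorname{rank}W(X,Y)\le n+q.
$$

For $q=n$ the rank condition is void. For $q=n-1$ it confines $(X,Y)$ to the nonconvex surface $\lambda_{\min}(W)=0$. The two convex sets, however, are solution sets of Riccati inequalities, so every compact family of solutions has a common lower bound that is again a solution. Moving toward this lower bound keeps $\lambda_{\min}(W)\le0$, and projecting back onto the surface gives a contraction of the family within the surface.

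### B. Elimination of the controller

We start from a standard fact; compare [12, Lemma 5.1].

**Lemma 1.** *Let $\Omega\subset\mathbb R^a\times\mathbb R^b$ be open, with convex slices over the points of $\mathbb R^a$. Then the projection of $\Omega$ onto its image in $\mathbb R^a$ is a homotopy equivalence.*

*Proof.* Constant sections exist locally because $\Omega$ is open. A partition of unity combines them into a continuous section. Straight lines within the slices deform $\Omega$ onto this section. ∎

Define the quadratic form

$$
h(x,v,w,z)=2v^{\mathsf T}(Ax+B_1w)+2z^{\mathsf T}(C_1x+D_{11}w)-\gamma|w|^2-\gamma|z|^2
$$

and the open convex sets

$$
\begin{aligned}
\mathcal X&=\{X\in\mathbb S^n\mid h(Xv,v,w,z)<0\text{ for all }(v,w,z)\ne0\text{ with }B_2^{\mathsf T}v+D_{12}^{\mathsf T}z=0\},\\
\mathcal Y&=\{Y\in\mathbb S^n\mid h(x,Yx,w,z)<0\text{ for all }(x,w,z)\ne0\text{ with }C_2x+D_{21}w=0\}.
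\end{aligned}
$$

These are the projected inequalities of [13], [14], with no sign condition on $X$ or $Y$. Let

$$
\mathcal E_q=\{(X,N)\in\mathcal X\times\mathbb R^{n\times q}\mid X\succ0,\ X^{-1}+NN^{\mathsf T}\in\mathcal Y\}.
$$

This set is open, and $\mathrm O(q)$ acts on it by multiplying $N$ on the right.

**Proposition 1.** *For every $q$ we have $\mathcal K_{\gamma,q}\simeq\mathcal E_q$. Under the resulting bijection of components, $\mathscr T_Q$ with $Q\in\mathrm O(q)$ corresponds to $(X,N)\mapsto(X,NQ^{\mathsf T})$.*

*Proof.* By the strict bounded real lemma [13], $\mathsf K\in\mathcal K_{\gamma,q}$ if and only if some $P\succ0$ satisfies

$$
\begin{bmatrix}A_{\rm cl}^{\mathsf T}P+PA_{\rm cl}&PB_{\rm cl}&C_{\rm cl}^{\mathsf T}\\ B_{\rm cl}^{\mathsf T}P&-\gamma I&D_{\rm cl}^{\mathsf T}\\ C_{\rm cl}&D_{\rm cl}&-\gamma I\end{bmatrix}\prec0. \tag{2}
$$

The set of such pairs $(\mathsf K,P)$ is open, and it is convex in each variable separately. Applying Lemma 1 twice shows that $\mathcal K_{\gamma,q}$ is homotopy equivalent to the set of $P\succ0$ for which (2) is solvable in $\mathsf K$.

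Write $(v,\eta)=P(x,\xi)$. The quadratic form of (2) at $(x,\xi,w,z)$ equals

$$
h(x,v,w,z)+2\begin{bmatrix}B_2^{\mathsf T}v+D_{12}^{\mathsf T}z\\ \eta\end{bmatrix}^{\mathsf T}\mathsf K\begin{bmatrix}C_2x+D_{21}w\\ \xi\end{bmatrix}.
$$

By the projection lemma [13, Lemma 3.1], some $\mathsf K$ makes this form negative definite if and only if $h$ is negative definite on two subspaces: the one where the left vector vanishes and the one where the right vector vanishes. If $\eta=0$ then $x=(P^{-1})_{11}v$, and if $\xi=0$ then $v=P_{11}x$. The two conditions are therefore $(P^{-1})_{11}\in\mathcal X$ and $P_{11}\in\mathcal Y$.

Positive definite matrices $P$ are parameterized homeomorphically by

$$
P=\begin{bmatrix}X^{-1}+NN^{\mathsf T}&NZ^{1/2}\\ Z^{1/2}N^{\mathsf T}&Z\end{bmatrix},\qquad X\succ0,\quad Z\succ0,\quad N\in\mathbb R^{n\times q},
$$

and here $(P^{-1})_{11}=X$. So the admissible $P$ form the product of $\mathcal E_q$ with the convex set $\{Z\succ0\}$.

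Finally, $\mathscr T_Q$ replaces $P$ by $\operatorname{diag}(I,Q)P\operatorname{diag}(I,Q^{\mathsf T})$, which replaces $N$ by $NQ^{\mathsf T}$. ∎

Transposing the plant and the controller exchanges $\mathcal X$ with $\mathcal Y$ and $d_u$ with $d_y$. It preserves stability and the $\mathcal H_\infty$ norm, and it turns $\mathscr T_T$ into $\mathscr T_{T^{-\mathsf T}}$. In proving Theorems 1 and 2 we may therefore assume $d_y\ge d_u$. Put

$$
m=n-d_y,\qquad\text{so that}\qquad\nu=\min\{m,n-1\}.
$$

The subspace $\{x\mid C_2x\in\operatorname{im}D_{21}\}$ has dimension $m$. Choose plant coordinates in which it equals $\mathbb R^m\times\{0\}$. Membership of $Y$ in $\mathcal Y$ then depends only on the first $m$ rows of $Y$. Let $N_1$ denote the first $m$ rows of $N$, and put

$$
\mathcal E_q^\circ=\{(X,N)\in\mathcal E_q\mid\operatorname{rank}N_1=m\}.
$$

**Lemma 2.**

1. *For $q\ge r$, the minimum of $\operatorname{rank}N_1$ over $\mathcal E_q$ is $r$. In particular, $r\le m$.*
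2. *For $q\ge m$, the map $\mathcal E_q^\circ\to\widetilde V_{m,q}$, $(X,N)\mapsto N_1$, is a homotopy equivalence.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of $N_1$. Replacing $N$ by $N\Pi+tN(I-\Pi)$ changes neither $N_1$ nor the first $m$ rows of $NN^{\mathsf T}$. It therefore preserves membership in $\mathcal E_q$.

For the first statement, take $t=0$. The matrix $N\Pi N^{\mathsf T}$ factors as $N'N'^{\mathsf T}$ with $N'$ having $\operatorname{rank}N_1$ columns. Proposition 1 gives $r\le\operatorname{rank}N_1$. Equality is attained by padding a point of $\mathcal E_r$ with zero columns.

For the second statement, note that $\Pi$ is continuous on $\mathcal E_q^\circ$. Letting $t$ go from $1$ to $0$ retracts $\mathcal E_q^\circ$ onto its subset where $N=N\Pi$. Let $\mathcal C$ be the set of triples $(X,Y_{11},Y_{21})$, with $Y_{11}\in\mathbb S^m$, such that

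$$
X\in\mathcal X,\qquad X\succ0,\qquad Y\in\mathcal Y,\qquad Y_{11}\succ(X^{-1})_{11}.
$$

The block $Y_{22}$ plays no role. The set $\mathcal C$ is convex by a Schur complement. It is nonempty because $\mathcal E_q^\circ$ is dense in the nonempty open set $\mathcal E_q$.

With $\Delta=Y-X^{-1}$, the formula

$$
N=\begin{bmatrix}\Delta_{11}^{1/2}\\ \Delta_{21}\Delta_{11}^{-1/2}\end{bmatrix}U,\qquad U\in V_{m,q},
$$

identifies the retract with $\mathcal C\times V_{m,q}$. On it, the map $N_1=\Delta_{11}^{1/2}U$ is homotopic to the projection onto $U$ through $\Delta_{11}^{t/2}U$. This projection is a homotopy equivalence. ∎

### C. The boundary of the coupling condition

We need the following classical result [15, Theorem 9.1.1], written here with the sign of the unknown reversed.

**Lemma 3.** *Let $\mathcal R(Y)=F^{\mathsf T}Y+YF+YGY+H$ with $G\succeq0$ and $H$ symmetric. Suppose that $(F,G)$ is stabilizable and that $\mathcal R(Y)\preceq0$ has a symmetric solution. Then $\mathcal R(Y)=0$ has a symmetric solution $Y_-$ such that $Y_-\preceq Y$ for every symmetric $Y$ with $\mathcal R(Y)\preceq0$.*

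We call $Y_-$ the minimal solution. A regularization lets us use it for every plant.

**Lemma 4.** *For every nonempty compact $\mathcal S\subset\mathcal Y$ there is $Y_0\in\mathcal Y$ with $Y_0\prec Y$ for all $Y\in\mathcal S$. The same holds for $\mathcal X$.*

*Proof.* For $Y\in\mathcal Y$, Finsler's lemma shows that

$$
h(x,Yx,w,z)-\sigma|C_2x+D_{21}w|^2 \tag{3}
$$

is negative definite for large $\sigma$. This property is open in $Y$ and persists as $\sigma$ grows, so one $\sigma$ works on all of $\mathcal S$. Fix it.

The $(w,z)$ block of (3) is negative definite and does not depend on $Y$, and the off-diagonal block is affine in $Y$. By a Schur complement, (3) is negative definite exactly when $\mathcal R(Y)\prec0$, where $\mathcal R$ has the form in Lemma 3 with $G\succeq0$. In particular, $\mathcal R(Y)\prec0$ implies $Y\in\mathcal Y$.

By compactness there is $\varepsilon>0$ with $\mathcal R(Y)+\varepsilon(Y^2+I)\preceq0$ on $\mathcal S$. The pair $(F,G+\varepsilon I)$ is controllable. Lemma 3 gives a lower bound $Y_-$ of $\mathcal S$ with $\mathcal R(Y_-)=-\varepsilon(Y_-^2+I)\prec0$. Hence $Y_-\in\mathcal Y$, and we take $Y_0=Y_--\delta I$ for small $\delta>0$. The claim for $\mathcal X$ follows by transposition. ∎

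On the convex set $\mathcal D=\mathcal X\times\mathcal Y$, define $\lambda(X,Y)=\lambda_{\min}(W(X,Y))$. This function is continuous and concave. It decreases strictly when both $X$ and $Y$ decrease strictly in the matrix order. Moreover, $\lambda\ge0$ holds exactly when $X\succ0$ and $Y\succeq X^{-1}$. Put

$$
\mathcal B=\{\theta\in\mathcal D\mid\lambda(\theta)=0\},\qquad\Phi(X,N)=(X,\,X^{-1}+NN^{\mathsf T}).
$$

Then $\mathcal B=\Phi(\mathcal E_{n-1})$, so $\mathcal B$ is nonempty exactly when $r\le n-1$. There is also a point $\theta_+\in\mathcal D$ with $\lambda(\theta_+)>0$: add $\varepsilon I$ to the second entry of a point of $\Phi(\mathcal E_r)$.

We will use the following observation twice. If $\lambda$ has exactly one zero on each segment of a continuous family of segments, then this zero varies continuously. Indeed, its parameter takes values in the compact interval $[0,1]$ and has a closed graph.

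**Proposition 2.** *If $r\le n-1$, then $\mathcal B$ is $k$-connected for every $k$.*

*Proof.* Let $\theta\in\mathcal D$ satisfy $\lambda(\theta)\le0$. By concavity, $\lambda$ has exactly one zero $\rho(\theta)$ on the segment from $\theta_+$ to $\theta$. Thus $\rho$ is a continuous retraction of $\{\theta\in\mathcal D\mid\lambda(\theta)\le0\}$ onto $\mathcal B$.

Let $f:S^j\to\mathcal B$ be continuous. Lemma 4 gives $\theta_-\in\mathcal D$ lying below $f(S^j)$ in both entries. Then $(1-t)f+t\theta_-$ takes values in $\mathcal D$, and $\lambda\le0$ there by monotonicity. Hence $\rho((1-t)f+t\theta_-)$ is a homotopy in $\mathcal B$ from $f$ to a constant. ∎

We now lift this result along $\Phi$. Let

$$
\Sigma_q=\{(X,N)\in\mathcal E_q\mid\operatorname{rank}N=n-1\}.
$$

**Proposition 3.**

1. *If $r=n-1$, then $\mathcal E_q\simeq V_{n-1,q}$ for every $q\ge n-1$.*
2. *If $r<n-1$, then $\mathcal E_{n-1}$ is path-connected, and $\Sigma_q$ is path-connected for every $q\ge n$.*

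*Proof.* *First statement.* Since $r=n-1$, the matrix $\Delta=Y-X^{-1}$ has rank exactly $n-1$ on $\mathcal B$, and $\Sigma_q=\Phi^{-1}(\mathcal B)$.

Near any point of $\mathcal B$, choose a constant $n\times(n-1)$ matrix $E$ with $E^{\mathsf T}\Delta E\succ0$. Then $L=\Delta E(E^{\mathsf T}\Delta E)^{-1/2}$ is continuous, has full column rank, and satisfies $LL^{\mathsf T}=\Delta$. The solutions of $NN^{\mathsf T}=\Delta$ are the matrices $N=LU$ with $U\in V_{n-1,q}$. So $\Phi:\Sigma_q\to\mathcal B$ is a fiber bundle with fiber $V_{n-1,q}$. By Proposition 2 and the long exact homotopy sequence, the inclusion of a fiber into $\Sigma_q$ is a weak homotopy equivalence.

We claim that $\Sigma_q\hookrightarrow\mathcal E_q$ is also a weak homotopy equivalence. For $q=n-1$ the two sets coincide, so let $q\ge n$. It suffices to deform an arbitrary compact $\mathcal S\subset\mathcal E_q$ into $\Sigma_q$ while fixing $\mathcal S\cap\Sigma_q$.

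By Lemma 4, choose $\theta_-\in\mathcal D$ strictly below $\Phi(\mathcal S)$ and strictly below one point of $\mathcal B$. Then $\lambda(\theta_-)<0$. For $e=(X,N)\in\mathcal S$, the function $\lambda$ decreases strictly along the segment from $\Phi(e)$ to $\theta_-$. It therefore has a unique zero $\theta(e)$ on this segment. The point $\theta(e)$ is continuous in $e$ and equals $\Phi(e)$ when $e\in\Sigma_q$. For $t\in[0,1]$, set

$$
(X_t,Y_t)=(1-t)\Phi(e)+t\,\theta(e),\qquad\Delta_t=Y_t-X_t^{-1}\succeq0,
$$

$$
N_t=\begin{cases}\Delta_t^{1/2}\Delta_0^{-1/2}N,&e\notin\Sigma_q,\\ N,&e\in\Sigma_q.\end{cases}
$$

In both cases $N_tN_t^{\mathsf T}=\Delta_t$. Hence $(X_t,N_t)\in\mathcal E_q$ and $(X_1,N_1)\in\Sigma_q$, where the subscript now denotes time.

Off $\Sigma_q$, the matrix $\Delta_0^{-1/2}N$ has orthonormal rows. So in the spectral norm we always have

$$
\|N_t-N\|\le\|\Delta_t^{1/2}-\Delta_0^{1/2}\|.
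$$

The right side is continuous in $(e,t)$ and vanishes for $e\in\Sigma_q$. The deformation is therefore continuous also at points of $\Sigma_q$, which proves the claim.

Both $V_{n-1,q}$ and $\mathcal E_q$ are manifolds. By Whitehead's theorem, the fiber inclusion $U\mapsto(X,LU)$ is a homotopy equivalence between them.

*Second statement.* The fibers of $\Phi:\mathcal E_{n-1}\to\mathcal B$ are the orbits of $\mathrm O(n-1)$. This map is closed. Indeed, if $\Phi(X_i,N_i)$ converges in $\mathcal B$, then the $N_i$ are bounded, and a subsequence of $(X_i,N_i)$ converges in $\mathcal E_{n-1}$.

Since $r<n-1$, some point of $\mathcal E_{n-1}$ has an $N$ whose last column is zero. Let $\mathcal A$ be its component. The point is fixed by the reflection $\operatorname{diag}(1,\dots,1,-1)$, and $\mathrm{SO}(n-1)$ is connected. Hence $\mathcal A$ is invariant under all of $\mathrm O(n-1)$. The images of $\mathcal A$ and of its complement are then disjoint closed sets that cover $\mathcal B$. As $\mathcal B$ is connected, the complement is empty.

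The set $\Sigma_{n-1}$ is obtained from the connected open set $\mathcal E_{n-1}$ by removing the strata where $N$ has lower rank. These have codimension at least two, so $\Sigma_{n-1}$ is path-connected. For $q\ge n$, the set $\Sigma_q$ is the image of the path-connected space $\Sigma_{n-1}\times V_{n-1,q}$ under $(X,N,U)\mapsto(X,NU)$. ∎

### D. Detailed proof of Theorems 1 and 2

One more proposition is needed. From here on, $N_1$ again denotes the first $m$ rows of $N$.

**Proposition 4.** *If $r<\nu$ and $q\ge m$, then $\mathcal E_q$ is $(q-\nu)$-connected.*

*Proof.* We deform every sphere of dimension at most $q-\nu$ into one contractible neighborhood.

*Step 1: the neighborhood.* By Lemma 2, there is $e_0\in\mathcal E_q$ with $\operatorname{rank}N_1=r$. After permuting rows and columns, write near $e_0$

$$
N_1=\begin{bmatrix}\alpha&\beta\\ \kappa&\delta\end{bmatrix},\qquad S=\delta-\kappa\alpha^{-1}\beta,
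$$

where $\alpha$ is invertible of size $r$. Use $S$ in place of $\delta$ as a coordinate. Then $\operatorname{rank}N_1=r+\operatorname{rank}S$, and $S=0$ at $e_0$.

Let $\mathcal U\subset\mathcal E_q$ be the product of a small ball $\|S\|<\varepsilon$ with a small ball in the other coordinates, centered at $e_0$. This set is open and contractible. Put $\mathcal U^\circ=\mathcal U\cap\mathcal E_q^\circ$.

*Step 2: the pair $(\mathcal E_q^\circ,\mathcal U^\circ)$ is $(q-\nu)$-connected.* Keeping the first $r$ rows defines a fiber bundle $\widetilde V_{m,q}\to\widetilde V_{r,q}$. Let $\mathcal F$ be its fiber over the value of $[\alpha\ \beta]$ at $e_0$. It consists of all $(\kappa,S)$ with $S$ of full row rank. The base is $(q-r-1)$-connected, so the pair $(\widetilde V_{m,q},\mathcal F)$ is $(q-r-1)$-connected.

The set $\mathcal U^\circ$ deformation retracts onto its slice in which all coordinates except $S$ are frozen at $e_0$. The map $(X,N)\mapsto N_1$ sends this slice into $\mathcal F$ by a homotopy equivalence. By Lemma 2, the same map is a homotopy equivalence $\mathcal E_q^\circ\to\widetilde V_{m,q}$. Hence $(\mathcal E_q^\circ,\mathcal U^\circ)$ is $(q-r-1)$-connected. Since $r<\nu$, we have $q-r-1\ge q-\nu$.

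*Step 3: general position.* Let $f:S^j\to\mathcal E_q$ with $j\le q-\nu$. After a small homotopy, $f$ is smooth and transverse to each stratum $\{\operatorname{rank}N_1=m-i\}$, $i\ge1$. This stratum has codimension $i(q-m+i)$.

If $\nu=m$, all these codimensions exceed $j$, so $f$ takes values in $\mathcal E_q^\circ$.

Otherwise $m=n$ and $\nu=n-1$. The strata with $i\ge2$ have codimension greater than $j$ and are missed. Thus $f$ takes values in the open set $\mathcal E'=\mathcal E_q^\circ\cup\Sigma_q$, in which $\Sigma_q$ is a closed submanifold of codimension $q-n+1\ge j$. The set $f^{-1}(\Sigma_q)$ is therefore finite, and it is empty if $j=0$.

In this second case, $\Sigma_q$ is connected by Proposition 3 and has dimension at least two. It meets $\mathcal U$, as one sees by taking $S$ of rank $n-r-1$. We can move the finitely many points of $f(S^j)\cap\Sigma_q$ into $\mathcal U$ one at a time, along arcs in $\Sigma_q$ that avoid the other points. This motion is generated by a compactly supported time-dependent vector field on $\Sigma_q$. Extend the field to $\mathcal E'$ with compact support. Its flow preserves $\Sigma_q$ and $\mathcal E_q^\circ$. After composing $f$ with this flow, we may assume $f(S^j)\cap\Sigma_q\subset\mathcal U$.

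*Step 4: compression.* In either case, $f$ takes values in $\mathcal E_q^\circ$ except at finitely many points, and it sends those points into $\mathcal U$. Choose disjoint closed discs around them that are mapped into $\mathcal U$. Let $M$ be the sphere with the interiors of these discs removed.

Then $f$ maps $(M,\partial M)$ to $(\mathcal E_q^\circ,\mathcal U^\circ)$, and $\dim M\le q-\nu$. By Step 2 and the compression lemma [17, Lemma 4.6], $f|_M$ is homotopic relative to $\partial M$ to a map into $\mathcal U^\circ$. So $f$ is homotopic to a map into the contractible set $\mathcal U$, and hence to a constant. ∎

**Proof of Theorem 2.** By Proposition 1, we may work with $\mathcal E_q$. Recall that $r\le m$ and $\nu=\min\{m,n-1\}$.

Suppose $r\ge\nu$. If $r=m$, Lemma 2 gives $\mathcal E_q=\mathcal E_q^\circ\simeq V_{r,q}$. Otherwise $m=n$ and $r=n-1$, and the first part of Proposition 3 applies.

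Suppose $r<\nu\le q$. If $q\ge m$, apply Proposition 4. Otherwise $m=n$ and $q=\nu=n-1$, and the second part of Proposition 3 applies. ∎

**Proof of Theorem 1.** The set is empty for $q<r$ by the definition of $r$. If $r<\nu$, then $q>r$, and the set is path-connected by Theorem 2. If $r\ge\nu$ and $q\ge r$, it has as many components as $V_{r,q}$. This number is two when $q=r\ge1$ and one otherwise.

Now let $q=r\ge1$. The equivalences in Lemma 2 and Proposition 3 commute with right multiplication by $\mathrm O(q)$. A reflection exchanges the two components of $V_{q,q}=\mathrm O(q)$. By Proposition 1, it also exchanges those of $\mathcal K_{\gamma,q}$. Every $T$ with $\det T<0$ is joined to a reflection by a path of invertible matrices, so $\mathscr T_T$ does the same. ∎

### E. Implications for $\mathcal H_\infty$-constrained policy optimization

Theorem 1 extends the corollary in [5] on paths to a minimizer to every order from $\nu$ on.

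**Corollary 1.** *Let $q\ge\nu$, and let $J$ be a cost on $\mathcal K_{\gamma,q}$ that is invariant under similarity transformations and attains its minimum. Then every feasible controller is joined to a global minimizer by a path in $\mathcal K_{\gamma,q}$.*

*Proof.* Each component contains a given minimizer or its image under some $\mathscr T_T$. ∎

Theorems 1 and 2 also cover stabilization alone. If $B_1$, $C_1$ and all $D_{ij}$ vanish, then $\mathcal K_{\gamma,q}$ is the set of all proper stabilizing controllers of order $q$, and $\nu=n-\max\{1,\operatorname{rank}B_2,\operatorname{rank}C_2\}$.

### F. The case of strictly proper controllers

At full order, the two-component bound also holds under the restriction $D_{\mathsf K}=0$ [5]. Below full order, the direct feedthrough is essential. The next result, proved in the appendix, extends the four-component example of [11] to an unbounded family.

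**Proposition 5.** *For every $n\ge2$ there is a plant of order $n$, satisfying Assumption 1 and with scalar $u$ and $y$, such that $\{\mathsf K\in\mathcal K_{\gamma,n-1}\mid D_{\mathsf K}=0\}$ has at least $2\lfloor(2n-1)/3\rfloor+2$ components for all sufficiently large $\gamma$.*

## IV. Sublevel Sets in Fixed-Order $\mathcal H_\infty$ Control

The sets $\mathcal K_{\gamma,q}$ are the strict sublevel sets of the order-$q$ $\mathcal H_\infty$ cost. Let $\gamma_q^\star$ be the infimum of this cost, with $\gamma_q^\star=\infty$ if no controller of order $q$ stabilizes the plant. For $q\ge\max\{\nu,1\}$, Theorem 1 says that the sublevel set is disconnected exactly when $\gamma_q^\star<\gamma\le\gamma_{q-1}^\star$.

When $\nu=n-1$, Theorem 2 gives the following table. We use that $V_{n-1,n}$ is homeomorphic to $\mathrm{SO}(n)$.

| Least feasible order | $\mathcal K_{\gamma,n-1}$ | $\mathcal K_{\gamma,n}$ |
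|---|---|---|
| $r=n$ | empty | $\simeq\mathrm O(n)$ |
| $r=n-1$ | $\simeq\mathrm O(n-1)$ | $\simeq\mathrm{SO}(n)$ |
| $r\le n-2$ | path-connected | simply connected |

When $\nu\le n-2$, we have $r\le m=\nu$ and $n-\nu\ge2$, so both parts of Theorem 2 make $\mathcal K_{\gamma,n}$ simply connected.

For normalized plants, the first row of the table can be recognized from two Riccati equations. Suppose

$$
D_{11}=0,\qquad D_{12}^{\mathsf T}D_{12}=I,\qquad D_{21}D_{21}^{\mathsf T}=I. \tag{4}
$$

Let $\mathcal R_x$ and $\mathcal R_y$ be as in Lemma 3, with data

$$
\begin{aligned}
F_x&=(A-B_2D_{12}^{\mathsf T}C_1)^{\mathsf T},&G_x&=\gamma^{-1}C_1^{\mathsf T}(I-D_{12}D_{12}^{\mathsf T})C_1,&H_x&=\gamma^{-1}B_1B_1^{\mathsf T}-\gamma B_2B_2^{\mathsf T},\\
F_y&=A-B_1D_{21}^{\mathsf T}C_2,&G_y&=\gamma^{-1}B_1(I-D_{21}^{\mathsf T}D_{21})B_1^{\mathsf T},&H_y&=\gamma^{-1}C_1^{\mathsf T}C_1-\gamma C_2^{\mathsf T}C_2.
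\end{aligned}
$$

**Theorem 4.** *Assume (4) and $\gamma>\gamma^\star$. The following are equivalent.*

1. *$\mathcal K_{\gamma,n}$ is disconnected.*
2. *$\mathcal K_{\gamma,n-1}$ is empty.*
3. *The pairs $(F_x,G_x)$ and $(F_y,G_y)$ are stabilizable, and the minimal solutions of $\mathcal R_x(X)=0$ and $\mathcal R_y(Y)=0$ satisfy $W(X_-,Y_-)\succeq0$.*

The proof is in the appendix.

## V. Examples

**Example 1 (model reduction).** Let $\mathbf M(s)=C_1(sI-A)^{-1}B_1$ be stable and minimal, with Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$. Take $z=\mathbf Mw-u$ and $y=w$. Then $\mathcal K_{\gamma,q}$ consists of the stable realizations of order $q$ within distance $\gamma$ of $\mathbf M$.

Here $G_x=G_y=0$, and $\gamma X_-$ and $\gamma Y_-$ are the two Gramians. Theorem 4 gives $r=n$ exactly when $\gamma\le\sigma_n$, in agreement with Glover [19].

Let $n\ge2$. A stable model of order $n-2$ has error at least $\sigma_{n-1}$ [19], so $r=n-1$ when $\sigma_n<\gamma\le\sigma_{n-1}$. For $\gamma>\|\mathbf M\|_\infty$ we have $r=0$. Thus all three rows of the table occur. By Theorem 1, the models of order $n-1$ with error below any $\gamma>\sigma_n$ are path-connected up to similarity.

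This example also shows that the degree $q-\nu$ in Theorem 2 cannot be raised in general. Take a model with $n-2\ge1$ states and $\gamma\le\sigma_{n-2}$, and append two decoupled stable plant states. Then $r=n-2$, $\nu=n-1$ and $\mathcal K_{\gamma,q}\simeq V_{n-2,q}$. For $q\ge\nu$, this manifold has a nonzero homotopy group in degree $q-\nu+1$.

**Example 2 (crossing the threshold).** Let the transfer function from $u$ to $y$ be $(s^2+4)/(s^3+s)$, realized minimally. Choose performance channels with $d_u=d_y=0$, so that $\nu=2$.

A static gain $-k$ gives the characteristic polynomial $s^3+ks^2+s+4k$, which is never Hurwitz. The controller $-(\psi_1s+\psi_0)/(s+\phi_0)$ gives

$$
s^4+p_3s^3+(1+\psi_0)s^2+p_1s+4\psi_0,\qquad p_3=\phi_0+\psi_1,\quad p_1=\phi_0+4\psi_1.
$$

This polynomial is Hurwitz exactly when $p_3>0$, $\psi_0>0$, and $t=p_1/p_3$ satisfies $t^2-(1+\psi_0)t+4\psi_0<0$. Such a $t$ exists exactly when

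$$
\psi_0\in(0,\,7-4\sqrt3)\cup(7+4\sqrt3,\,\infty).
$$

Since no static gain stabilizes, $B_{\mathsf K}\ne0$ for every stabilizing first-order controller. Each of the two regions therefore splits according to the sign of $B_{\mathsf K}$.

For large $\gamma$, it follows that $r=1$ and that $\mathcal K_{\gamma,1}$ has at least four components. By Theorem 2, $\mathcal K_{\gamma,2}$ is path-connected and $\mathcal K_{\gamma,3}$ is simply connected.

## VI. Conclusions

For proper controllers, the two-component bound of [5] holds at every order $q\ge\nu=n-\max\{1,d_u,d_y\}$. For every $\nu\ge2$ it can fail at order $\nu-1$, by an amount that grows with $\nu$. From the threshold on, a nonempty feasible set has the homotopy type of a Stiefel manifold when $r\ge\nu$ and is $(q-\nu)$-connected when $r<\nu$. We have not determined the full homotopy type in the second case. These results concern the existence of feasible paths and do not by themselves give convergence of a local search method.

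## Appendix

### A. Proofs of Theorem 3 and Proposition 5

In this subsection, a Hurwitz polynomial has a positive leading coefficient and all its roots in the open left half-plane. Its coefficients are then all positive.

Fix $k\ge2$ and a constant $c>4k$. On polynomials $p=\sum_ip_is^i$ of degree at most $2k-1$, consider a linear functional $\ell(p)=\sum_i\ell_ip_i$ with

$$
1<\ell_i<2\ \text{ if }3\mid i,\qquad\ell_i<-c\ \text{ otherwise}. \tag{5}
$$

**Lemma 5.** *If $c$ is large enough, the following hold for every $\ell$ satisfying (5).*

1. *Every Hurwitz $p\in\ker\ell$ has a unique largest coefficient, and its index $\iota(p)$ is a multiple of $3$.*
2. *If $1\le D\le2k-1$, $0\le i\le D$ and $3\mid i$, then some monic Hurwitz $p\in\ker\ell$ of degree $D$ has $\iota(p)=i$.*

*Proof.* Scale $p$ so that its largest coefficient is $1$. Then $\ell(p)=0$ gives $p_i\le4k/c<1$ whenever $3\nmid i$. So the maximum is attained only at multiples of $3$.

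Suppose it is attained twice for arbitrarily large $c$. A subsequence of these polynomials converges to a polynomial in $s^3$ with at least two nonzero coefficients. The limit has a nonzero root, and its roots are invariant under rotation by $2\pi/3$. Hence it has a root in the open right half-plane. By Hurwitz's theorem on limits of holomorphic functions, this is impossible for a nonzero limit of Hurwitz polynomials. The first statement follows.

For the second statement, let $t\in[\varepsilon,1/2]$ and consider the Hurwitz polynomials

$$
(s+\varepsilon)^i(1+ts)(1+\varepsilon s)^{D-i-1}\ \text{ if }i<D,\qquad(s+\varepsilon)^{D-1}(s+t)\ \text{ if }i=D.
$$

As $\varepsilon\to0$, their coefficients differ by $o(1)$, uniformly in $t$, from those of $s^i+ts^{i+1}$ and $s^i+ts^{i-1}$ respectively. For small $\varepsilon$, the largest coefficient therefore has index $i$ for all $t$. Moreover, $\ell$ is positive at $t=\varepsilon$ and negative at $t=1/2$. Choose a zero of $\ell$ in between and scale it to be monic. ∎

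*The plant.* Fix such a $c$. Condition (5) is open, so we may choose $\ell$ for which the Hankel matrices $(\ell_{i+j})_{i,j\ge0}$ of sizes $k$ and $k-1$ are nonsingular. There are then monic polynomials $a$ and $b$, of degrees $k$ and $k-1$, with

$$
\ell(s^ia)=0\quad(0\le i\le k-1),\qquad\ell(s^ib)=0\quad(0\le i\le k-2). \tag{6}
$$

These polynomials are coprime. To see this, extend $\ell$ to complex polynomials and suppose $a=(s-\mu)a'$ and $b=(s-\mu)b'$. Then $a'b=ab'$, and (6) gives

$$
\ell(s^{k-1}b)=\ell(a'b)=\ell(ab')=0.
$$

So the coefficient vector of $b$ lies in the kernel of the Hankel matrix of size $k$, a contradiction.

Let $(A,B_2,C_2)$ be a minimal realization of $b/a$. For a controller, put $\phi=\det(sI-A_{\mathsf K})$ and write its transfer function as $-\psi/\phi$. The closed-loop characteristic polynomial is $p=a\phi+b\psi$. We treat two classes at once:

- proper controllers of order $k-2$, where $k\ge3$; here put $D=2k-2$;
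- strictly proper controllers of order $k-1$; here put $D=2k-1$.

In both classes, $\deg\phi=D-k\ge1$ and $\deg\psi\le k-2$. Hence $p\in\ker\ell$ by (6).

*The first invariant.* By coprimeness, the linear map $(\phi,\psi)\mapsto a\phi+b\psi$ is injective on the space $\{\deg\phi\le D-k,\ \deg\psi\le k-2\}$, which has dimension $D$. The polynomials of degree at most $D$ in $\ker\ell$ also form a space of dimension $D$. So the map is a bijection between these spaces.

If $p$ is monic of degree $D$, then $\phi$ is monic of degree $D-k$, because $\deg(b\psi)\le2k-3$. The pair $(\phi,\psi)$ is then realized by a controller in the class. By Lemma 5, $\iota(p)$ is a locally constant function on the stabilizing controllers of the class, and it takes $\lfloor D/3\rfloor+1$ values.

*The second invariant.* Every stabilizing controller in the class is controllable. Otherwise $\phi$ and $\psi$ have a common real monic factor of positive degree, namely the characteristic polynomial of the uncontrollable part. Dividing by it gives a Hurwitz polynomial $p'=a\phi'+b\psi'$. By (6), both $p'$ and $(s+t)p'$ lie in $\ker\ell$. For small $t>0$ we have $\iota((s+t)p')=\iota(p')+1$. This contradicts Lemma 5, since both indices must be multiples of $3$.

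The sign of the determinant of the controllability matrix of $(A_{\mathsf K},B_{\mathsf K})$ is therefore locally constant. A similarity transformation with $\det T<0$ reverses this sign and preserves $p$. The two invariants together take $2\lfloor D/3\rfloor+2$ values on the stabilizing controllers of the class.

*Conclusion.* Choose any performance channels, and fix one stabilizing controller for each value of the pair of invariants. For all large $\gamma$, these finitely many controllers are feasible, and they lie in distinct components.

Taking $k=n$ and $D=2n-1$ proves Proposition 5.

For Theorem 3, take $k=\nu+1$ and $D=2\nu$. If $\nu=n-1$, choose channels with $D_{12}\ne0$ and $D_{21}\ne0$, so that $d_u=d_y=0$.

If $\nu<n-1$, append $n-k$ plant states with $\dot x'=-x'$, add $x'$ to the measured output, and set $D_{21}=0$. Then $d_y=1+n-k=n-\nu$ and $d_u\le1$, so the threshold is $\nu$. The closed-loop matrix is block triangular. Its stability depends only on the part of the controller driven by the original measurement, so the same invariants apply. ∎

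### B. Proof of Theorem 4

Statements 1 and 2 are equivalent by Theorem 1, since $r\le n$. Statement 2 says that $\mathcal B$ is empty. Since $\mathcal D$ is convex and $\lambda(\theta_+)>0$, this holds exactly when $\lambda>0$ on all of $\mathcal D$.

Under (4), the constraint $C_2x+D_{21}w=0$ means $w=-D_{21}^{\mathsf T}C_2x+w'$ with $w'\in\ker D_{21}$. Maximizing $h(x,Yx,w,z)$ over $w'$ and $z$ gives $x^{\mathsf T}\mathcal R_y(Y)x$. Hence $\mathcal Y=\{Y\mid\mathcal R_y(Y)\prec0\}$. Dually, $\mathcal X=\{X\mid\mathcal R_x(X)\prec0\}$. Both sets are nonempty.

Suppose $(F_y,G_y)$ is not stabilizable. Then there is a complex vector $v\ne0$ with $v^*F_y=\mu v^*$, $v^*G_y=0$ and $\operatorname{Re}\mu\ge0$. The matrix $E=\operatorname{Re}(vv^*)$ is nonzero and positive semidefinite. For $Y\in\mathcal Y$ and $t\ge0$,

$$
\mathcal R_y(Y-tE)=\mathcal R_y(Y)-2t(\operatorname{Re}\mu)E\prec0.
$$

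So $\mathcal Y$ contains a matrix that is not positive definite, and $\lambda$ is not positive on all of $\mathcal D$. The same argument applies to $(F_x,G_x)$. In either case, statements 2 and 3 both fail.

Now suppose that both pairs are stabilizable, so that $X_-$ and $Y_-$ exist by Lemma 3. The map $\mathcal R_y$ is convex in the matrix order. For $Y\in\mathcal Y$ and $0<t\le1$,

$$
\mathcal R_y((1-t)Y_-+tY)\preceq t\,\mathcal R_y(Y)\prec0.
$$

Thus $Y_-$ lies in the closure of $\mathcal Y$, and likewise $X_-$ lies in the closure of $\mathcal X$. If $\lambda>0$ on $\mathcal D$, it follows that $W(X_-,Y_-)\succeq0$.

Conversely, $X_-$ and $Y_-$ are lower bounds of the open sets $\mathcal X$ and $\mathcal Y$, so they are strict lower bounds. If $W(X_-,Y_-)\succeq0$, then $W(X,Y)\succ0$ on all of $\mathcal D$. ∎
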